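# On Clone Rules and the Learnability of Ambiguous DAG Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-preserving DAG grammars (OPDGs) are hyperedge replacement grammars in which a node can obtain several outgoing edges only through a clone rule, which doubles a nonterminal. The known MAT learners for OPDGs pay for every class of the Nerode congruence, and there can be exponentially many. We show that it suffices to pay for the classes that are changed by cloning. Over a fixed alphabet, every OPDG language can be learnt in time polynomial in the number of such classes, the size of its smallest grammar (however ambiguous), and the size of the counterexamples. We also determine how many nonterminals may lack a clone rule if nothing is assumed about the congruence. When a normal-form grammar $G$ has at most one of each rank, the same algorithm finds the unique minimal grammar of this kind in polynomial time, using at most $|G|+1$ equivalence queries. With two, polynomial-time learning is impossible under standard cryptographic assumptions. Along the way, we characterise the languages that clone rules can generate.

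## 1 Introduction

Many graphs contain unordered collections of similar things: the modifiers of a concept, the participants in an event, the parts of a machine. A grammar for such graphs needs a way of saying "any number of these". The simplest is a *clone rule*, which replaces a nonterminal edge by two parallel copies of itself. Clone rules are a defining feature of the order-preserving DAG grammars (OPDGs) of Björklund, Drewes, and Ericson [7], which were designed to describe semantic graphs while allowing efficient parsing.

Björklund, Björklund, and Ericson [5] studied the inference of OPDGs from a minimal adequate teacher (MAT) [1], that is, from membership and equivalence queries. Their algorithm treats parallel composition like any other operation, and builds one nonterminal for every live class of the Nerode congruence. This may be exponentially more than an ambiguous grammar needs. For strings, one cannot hope to avoid such a blow-up, since learning nondeterministic automata is cryptographically hard [4].

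In this paper, we ask whether clone rules help the learner, and how many of them it needs. They help because all branches that leave a node must come from the same nonterminal. By adding branches to a graph, the learner can therefore put many questions to a single nonterminal. The difficulty lies in the nonterminals without a clone rule, which we call *plain*. These cannot be questioned in the same way, and the other nonterminals can hide their behaviour.

We give one learning algorithm for all OPDG languages, and prove two bounds for it. Call a Nerode class *rigid* if doubling its graphs leads to a different class. For a fixed alphabet, the algorithm is polynomial in the size of the smallest grammar, the number of rigid classes, and the size of the counterexamples (Theorem 12). If a normal-form grammar has at most one plain nonterminal of each rank, then the number of rigid classes does not matter, and the output is the unique minimal grammar of this kind (Theorem 14). This is sharp: two plain nonterminals make learning cryptographically hard, even if they generate disjoint languages (Theorem 17). Without the normal form, the boundary lies between zero and one (Propositions 16 and 18).

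We use clone rules exactly as they are defined in [5, 7], in the form $A\to A\parallel A$. The grammars that [5] constructs from the Nerode congruence may also contain rules $A\to B\parallel C$, and the difference matters. With clone rules alone, finite index does not imply that a language can be generated, and an unambiguous grammar need not exist. Theorem 6 gives the exact characterisation.

MAT learners for tree languages [12, 17], and those obtained from them for OPDGs [5, 6], are polynomial in the size of a deterministic device. The same holds for the residual-automaton learner of [8]. Learners for multiplicity automata depend instead on the rank of the Hankel matrix [14]. Example 8 shows that both measures can be exponential where our bounds are polynomial. Shoudai et al. [18] learn graph languages from positive data and membership queries, with a polynomial bound on the update time.

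The closest earlier work concerns simulation between transition systems, which corresponds to grammars with unary operators and no plain nonterminals. Chaki et al. [10] learn such systems through deterministic tree automata, and Komuravelli et al. [13] fold positive examples with the help of a constraint solver. Bustan and Grumberg [9] show that minimal simulation-equivalent structures are unique. A single plain nonterminal already takes us outside this setting, since it makes equivalence EXPTIME-hard (Observation 15).

## 2 Preliminaries

*Sets and alphabets.* We write $[n]$ for $\{1,\dots,n\}$. Throughout, $\Sigma$ is a finite ranked alphabet of terminals, and $r$ is the largest rank in $\Sigma$.

*Graphs.* Every edge has one source node and a repetition-free sequence of target nodes. An edge with a label of rank $k$ has $k$ targets. A node is a *leaf* if it is the source of no edge, and an *inner node* otherwise. The *size* of a graph is its number of edges.

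*Marked graphs.* Our graphs are acyclic and have a *root* from which all nodes are reachable. A marked graph also has a repetition-free sequence of leaves, called its *external nodes*. The length of this sequence is the *rank* of the graph. Isomorphic marked graphs are identified.

*Queries.* A teacher for a language $L$ answers two kinds of queries. $\mathrm{Member?}(g)$ tells whether $g\in L$. $\mathrm{Equal?}(H)$ returns $\bot$ if the hypothesis $H$ describes $L$, and otherwise a graph on which they disagree. Such a counterexample is *positive* if it is in $L$, and *negative* otherwise. A learner runs in *polynomial time* if, at every moment, the time it has used is polynomial in the size of the target grammar and of the largest counterexample so far.

## 3 Ordered DAGs

In this section, we recall the graphs and grammars of [5, 7] in the algebraic form that we need.

### 3.1 DAG concatenation

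For graphs $g$ and $h$ of equal rank, $g\parallel h$ is obtained by merging their roots and, position by position, their external nodes. This is the 2-concatenation of [5].

An *operator* $\psi$ is the right-hand side of a normal-form production of [5, Definitions 1 and 2], other than a clone rule, with the nonterminal labels erased. It consists of a terminal edge $e$ leaving the root, and unlabelled edges $e_1,\dots,e_k$, where $0\le k\le r$. The sources of $e_1,\dots,e_k$ are distinct targets of $e$, taken from left to right, and their targets are leaves. Of the remaining conditions in those definitions, we use only the following consequences.

- **(O1)** Every target of an edge $e_i$ is external, or is also a target of another edge.
- **(O2)** Suppose that $u$ precedes $u'$ among the external nodes. Then $u$ precedes $u'$ among the targets of every $e_i$ that has both as targets. If there is no such $e_i$, then the first target of $e$ from which $u$ is reachable comes strictly before the first from which $u'$ is reachable.

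The graph $\psi(g_1,\dots,g_k)$ is obtained by replacing each $e_i$ by a graph $g_i$ of matching rank. The source of $e_i$ is merged with the root of $g_i$, and its targets with the external nodes of $g_i$. From here on, a *graph* is a marked graph denoted by an expression over the operators and $\parallel$.

The next fact underlies the parser of [7] and the algebraic semantics of [6]. We include a proof for completeness.

**Lemma 1.** *Two expressions denote the same graph if and only if they are equal up to associativity and commutativity of $\parallel$. An expression for a given graph can be found in polynomial time.*

*Proof.* The "if" direction is clear. For the rest, we recover the expression from the graph $g$.

First, the order of two external nodes $u,u'$ can be read from the unmarked graph. Take any edge $e$ leaving the root. It is the terminal edge of a subexpression $\psi(g_1,\dots,g_k)$ with the same external nodes as $g$. If $u$ and $u'$ are reachable from a common target of $e$, then they are external in some $g_i$, in the same order by (O2), and we continue in $g_i$. Otherwise, (O2) gives the order directly.

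If several edges leave the root, then each of them, together with everything below it and the marking of $g$, forms one operand of $\parallel$. If only one does, then $g=\psi(g_1,\dots,g_k)$, and the $g_i$ are the subgraphs below those of its targets that are not leaves. By (O1), a leaf of $g_i$ is external in $g_i$ exactly when it is external in $g$ or has an incoming edge outside $g_i$. The order of these leaves is given by the first part. This determines the $g_i$ and $\psi$. ∎

A graph of the form $\psi(g_1,\dots,g_k)$ is *prime*. Every graph is a parallel composition of one or more prime graphs, its *branches*. For an inner node $v$ of $g$, we let $g_v$ be the graph denoted by the whole subexpression at $v$. The *parts* of $g$ are the branches of all the graphs $g_v$, so there is one for each edge. We describe an edge as $v\to\psi(v_1,\dots,v_k)$ if its source is $v$ and its part is $\psi(g_{v_1},\dots,g_{v_k})$.

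To *attach* a graph $x$ at $v$ is to replace $g_v$ by $g_v\parallel x$ in the expression for $g$. A *context* $c$ is an expression with one hole $\square$, and $c[g]$ is the result of filling the hole with $g$. Ranks are always assumed to match.

### 3.2 Order-preserving DAG grammars

Unless we say otherwise, grammars are in the normal form of [7].

**Definition 2 (OPDG).** An OPDG is a tuple $G=(\Sigma,N,N_c,I,P)$. Here, $N$ is a finite ranked set of nonterminals, $I\subseteq N$ is the set of initial nonterminals, and $P$ is a finite set of productions $A\to\psi(B_1,\dots,B_k)$. The nonterminals in $N_c\subseteq N$ are *clonable*, and have the additional clone rule $A\to A\parallel A$. The other nonterminals are *plain*. The size of $G$ is $|G|=|N|+|I|+|P|$.

We write $\mathcal L_G(A)$, or just $\mathcal L(A)$, for the set of graphs derivable from $A$, and let $\mathcal L(G)=\bigcup_{A\in I}\mathcal L(A)$. As in [5], $G$ is *unambiguous* if the sets $\mathcal L(A)$ are pairwise disjoint. Let $\mathit{NT}(g)=\{A\mid g\in\mathcal L(A)\}$. By Lemma 1,

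$$
\begin{aligned}
\mathit{NT}(g\parallel h)&=\mathit{NT}(g)\cap \mathit{NT}(h)\cap N_c,\\
\mathit{NT}(\psi(g_1,\dots,g_k))&=\{A\mid (A\to\psi(B_1,\dots,B_k))\in P\text{ for some }B_i\in \mathit{NT}(g_i)\}.
\end{aligned}\tag{1}
$$

A *run* of $G$ on $g$ assigns a nonterminal $A_v$ to every inner node $v$, such that

- the root is assigned an initial nonterminal,
- every edge $v\to\psi(v_1,\dots,v_k)$ yields a production $A_v\to\psi(A_{v_1},\dots,A_{v_k})$ in $P$, and
- $A_v$ is clonable whenever more than one edge leaves $v$.

Thus $g\in\mathcal L(G)$ if and only if $G$ has a run on $g$. The following is immediate.

**Observation 3.** *If $g'$ is obtained from $g$ by attaching graphs, then every run on $g'$ restricts to a run on $g$. Given a run on $g$ and a graph $x\in\mathcal L(A_v)$, replacing $g_v$ by $x$ gives a graph in $\mathcal L(G)$. If $A_v$ is clonable, then so does attaching $x$ at $v$.*

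## 4 An ordered Myhill-Nerode theorem

A clone rule can say that all branches at a node are of a certain kind, but it cannot demand that a particular branch is present. To capture this, we order the Nerode classes, as is done for strings in [15].

**Definition 4.** Let $L$ be a set of graphs. For graphs $g$ and $h$ of equal rank, $g\le h$ if $c[h]\in L$ implies $c[g]\in L$ for every context $c$. We write $g\equiv h$ if $g\le h$ and $h\le g$, and $[g]$ for the class of $g$. A graph $g$, and its class, is *live* if $c[g]\in L$ for some $c$.

The operators and $\parallel$ are monotone with respect to $\le$, and $\le$ is a partial order on the classes. Since the right-hand sides in (1) are monotone with respect to inclusion, induction on contexts gives the following.

**Observation 5.** *Let $L=\mathcal L(G)$, and let $g$ and $h$ have equal rank. If $\mathit{NT}(h)\subseteq \mathit{NT}(g)$, then $g\le h$.*

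**Theorem 6.** *A language $L$ is generated by an OPDG if and only if*

1. *it has finitely many live classes,*
2. *$g\le g\parallel h$ for all $g$ and $h$ of equal rank, and*
3. *$g\parallel g\parallel h\le g\parallel h$ for all $g$ and $h$ of equal rank.*

*Proof.* We begin with the "if" direction. Let the live classes be the nonterminals, and those contained in $L$ the initial ones. Make $[g]$ clonable if $g\equiv g\parallel g$, and include the production $[g]\to\psi([g_1],\dots,[g_k])$ whenever $\psi(g_1,\dots,g_k)\le g$. Since the ranks of the live graphs are bounded, only finitely many operators occur.

By induction on derivations, every graph derived from $[g]$ is $\le g$. The grammar therefore generates a subset of $L$.

For the other inclusion, note that Conditions 2 and 3 give $x\equiv x\parallel x$ whenever $x$ is not prime. We show by induction on the size of $x$ that a live class $[g]$ generates $x$, provided that $x\le g$ and that $x$ is prime or $[g]$ is clonable. By the previous remark, this includes the statement that $[x]$ generates $x$ when $x$ is live.

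If $x=\psi(x_1,\dots,x_k)$, then $x$ and all $x_i$ are live. The production $[g]\to\psi([x_1],\dots,[x_k])$ exists, and $[x_i]$ generates $x_i$. If $x$ is not prime, then its branches are $\le g$ by Condition 2. They are thus generated by $[g]$, and the clone rule combines them. Hence all of $L$ is generated.

The "only if" direction follows from (1) and Observation 5, since $\mathit{NT}$ takes finitely many values and is nonempty on live graphs. ∎

In particular, the language $\{g\parallel g\}$ has finitely many live classes but is generated by no OPDG.

**Definition 7.** A graph $g$, and its class, is *rigid* if $g\not\equiv g\parallel g$. The number of rigid classes is denoted by $\kappa(L)$.

If $\mathit{NT}(g)\subseteq N_c$, then $\mathit{NT}(g\parallel g)=\mathit{NT}(g)$. Every rigid graph is therefore generated by a plain nonterminal. Together with the construction above, this shows that an OPDG language has $\kappa(L)=0$ exactly when it has a grammar without plain nonterminals. At the other extreme, all live classes of a ranked tree language are rigid.

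In examples, we use graphs of rank 0, and identify a terminal with the operator that has an argument below each of its targets.

**Example 8.** Let $a$ and $z$ have ranks 1 and 0, and let $n\ge3$. Consider the productions

$$B_0\to z,\qquad B_i\to a(B_{i-1}),\qquad S_j\to a(B_{i-1})\qquad(i,j\in[n],\ i\ne j),$$

where all nonterminals are clonable and the $S_j$ are initial. The grammar has size $O(n^2)$, and its language $L$ has $\kappa(L)=0$. For nonempty $J\subseteq[n]$, let $b_J$ be the parallel composition of the paths $a^i(z)$ with $i\in J$. Then $b_J\parallel b_{J'}\in L$ if and only if $J\cup J'\ne[n]$.

The $2^n\times2^n$ matrix of the predicate $J\cup J'=[n]$ is a Kronecker power of $\left(\begin{smallmatrix}0&1\\1&1\end{smallmatrix}\right)$, and is thus invertible over every field. Complementing it and removing the row and column of $\emptyset$ lowers the rank by at most 3. So the Hankel matrix of $L$ has rank at least $2^n-3$, and there are at least as many live classes.

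Moreover, every OPDG for $L$ derives each $b_{[n]\setminus\{j\}}$ from a clonable initial nonterminal. These nonterminals are distinct, since $b_{[n]}\notin L$, and $n-1$ of them generate $a(z)$. Hence $L$ has no unambiguous OPDG.

## 5 MAT learnability

From here on, $L$ is the target language and $G=(\Sigma,N,N_c,I,P)$ is any OPDG for it. The grammar $G$ is used only in the analysis.

The learner enlarges each positive counterexample for as long as it stays in $L$, and then merges nodes that look alike. The first step is the order dual of the way Angluin learns monotone DNF formulas [3]. Where cloning is possible, it provides the information that the learner of [2] obtains from a special oracle for nonterminals. The remaining nodes are told apart by contexts, found by a form of contradiction backtracking [12].

### 5.1 The algorithm

The learner stores the following data.

- The set $E$ of all parts of all counterexamples received.
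- A set $C$ of contexts.
- The positive counterexamples, called *samples*, taken to have disjoint sets of nodes.
- For every inner node $v$ of a sample, a set $X_v\subseteq E$.

The *extension* $\hat g$ of a sample $g$ is obtained by attaching, at every inner node $v$ of $g$, one copy of each graph in $X_v$. It is always in $L$. Let $c_v$ be the context obtained by attaching a hole to $\hat g$ at $v$.

The data are *saturated* if $c_v[x]\notin L$ for all $v$ and all $x\in E\setminus X_v$. Algorithm 1 establishes this in one pass, because by Observation 3 an attachment that has been refused cannot become possible later.

```
Algorithm 1: The procedure Saturate

for every sample g and every inner node v of g, ancestors first, do
    for every x ∈ E \ X_v of the same rank as g_v do
        if Member?(c_v[x]) then X_v ← X_v ∪ {x}
```

An inner node $v$ of a sample is *open* if $X_v\neq\emptyset$, and *closed* otherwise.

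**Lemma 9.** *Let the data be saturated, and fix any run of $G$ on $\hat g$. An inner node $v$ of $g$ is open if and only if $A_v$ is clonable. In that case $X_v=\mathcal L(A_v)\cap E$, and this set contains the branches of $g_v$. Whether $v$ is open does not change after the first saturation of $g$.*

*Proof.* If $v$ is open, then at least two edges leave it in $\hat g$. So $A_v$ is clonable and $X_v\subseteq\mathcal L(A_v)$.

Conversely, let $A_v$ be clonable. By Observation 3, $c_v[x]\in L$ for every $x\in\mathcal L(A_v)$, so saturation gives $\mathcal L(A_v)\cap E\subseteq X_v$. Restricting the run to $g$ shows that the branches of $g_v$ are in $\mathcal L(A_v)$. They are also in $E$, so $v$ is open.

For the last claim, restrict a run on a later extension to the earlier one, and apply the first claim to both. ∎

In particular, exactly one edge leaves a closed node.

For a nonempty finite set $X$ of prime graphs of equal rank, let $\langle X\rangle$ be the parallel composition of two copies of each member. By (1) and Observation 5,

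$$x\le\langle X\rangle\quad\text{whenever all branches of }x\text{ are in }X.\tag{2}$$

The *summary* $s(v)$ of an inner node $v$ of a sample is defined bottom-up:

$$
s(v)=\begin{cases}\langle X_v\rangle&\text{if }v\text{ is open,}\\ \psi(s(v_1),\dots,s(v_k))&\text{if }v\text{ is closed and has the edge }v\to\psi(v_1,\dots,v_k).\end{cases}
$$

**Lemma 10.** *In the setting of Lemma 9, $s(v)\in\mathcal L(A_v)$ and $g_v\le s(v)$. If $v$ is closed, then $s(v)$ is rigid.*

*Proof.* The first two claims follow from Lemma 9 and (2) for open nodes, and then by induction for closed nodes.

Let $v$ be closed. When $v$ was first visited, nothing had been attached at or below it. The extension then had the form $c[g_v]$, and the attempt to attach $g_v\in E$ showed that $c[g_v\parallel g_v]\notin L$. Since $g_v\le s(v)$, we also have $c[s(v)\parallel s(v)]\notin L$. On the other hand, the fixed run restricts to $c[g_v]$, so $c[s(v)]\in L$ by Observation 3. Hence $s(v)$ is rigid. ∎

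The *label* of an inner node is

$$
\lambda(v)=\begin{cases}X_v&\text{if }v\text{ is open,}\\ \big(\mathrm{rank}(g_v),\ \{c\in C\mid c[s(v)]\in L\}\big)&\text{if }v\text{ is closed.}\end{cases}
$$

The procedure Grammar computes the labels by membership queries, and returns the OPDG $H$ that has them as nonterminals. The labels of open nodes are clonable, and the labels of roots are initial. Every edge $v\to\psi(v_1,\dots,v_k)$ of a sample contributes the production $\lambda(v)\to\psi(\lambda(v_1),\dots,\lambda(v_k))$. Since $\lambda$ is a run of $H$ on each sample, $H$ generates all samples.

The next lemma describes the procedure Separate. It shows that an error which survives saturation can always be blamed on two closed nodes.

**Lemma 11.** *Let the data be saturated, let $H$ be the grammar built from them, and let $h\in\mathcal L(H)\setminus L$ have all its parts in $E$. Then we can find in polynomial time a context $c$, and closed nodes $u$ and $v$ with $\lambda(u)=\lambda(v)$, such that $c[s(v)]\in L$ and $c[s(u)]\notin L$.*

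*Proof.* We descend through $h$. We maintain a context $c$, the graph $x$ at some inner node of $h$, and a node $v$ of a sample, such that

$$x\in\mathcal L_H(\lambda(v)),\qquad c[s(v)]\in L,\qquad c[x]\notin L.\tag{3}$$

Initially, $c=\square$, $x=h$, and $v$ is a root whose label generates $h$. Here $s(v)\in L$ by Lemma 10.

Every branch $y=\psi(y_1,\dots,y_k)$ of $x$ is derived from $\lambda(v)$. So there is an edge $u\to\psi(u_1,\dots,u_k)$ in some sample with $\lambda(u)=\lambda(v)$ and $y_i\in\mathcal L_H(\lambda(u_i))$ for all $i$. Write $t=\psi(s(u_1),\dots,s(u_k))$. We either stop, or choose $y$ and a context $c'$ with

$$c'[t]\in L\quad\text{and}\quad c'[y]\notin L.\tag{4}$$

If $v$ is closed, then $y=x$ is the only branch, $u$ is closed, and $t=s(u)$. If $c[t]\notin L$, we return $c$. Otherwise, $c'=c$ satisfies (4).

If $v$ is open, then (3) shows that $x\not\le s(v)$. By (2), some branch $y$ of $x$ is not in $X_v=X_u$. Take this branch, and let $c'=c_u$. As $y\in E$, saturation gives $c'[y]\notin L$. For any run on the extension containing $u$, the nonterminal $A_u$ is clonable by Lemma 9 and generates $t$ by Lemma 10. Hence $c'[t]\in L$.

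By (4), $t\ne y$, so $k\ge1$. Replace the arguments of $t$ by those of $y$, one at a time. At some position $i$, membership in $L$ is lost. Then (3) holds for the graph $y_i$, the node $u_i$, and the context

$$c'[\psi(y_1,\dots,y_{i-1},\square,s(u_{i+1}),\dots,s(u_k))].$$

Since $y_i$ is smaller than $x$, the descent ends, and it can only end by returning a context as required. ∎

Algorithm 2 combines these procedures. We call the processing of one counterexample a *round*.

```
Algorithm 2: The learner

start with E = ∅, C = ∅, and no samples
while true do
    H ← Grammar()
    g ← Equal?(H)
    if g = ⊥ then return H
    add the parts of g to E
    if g is positive then make g a sample, with all X_v empty
    Saturate()
    if g is negative and Grammar() generates g then
        C ← C ∪ {Separate(g)}
```

Let $m$ be the total size of the counterexamples received so far. The graphs in $E$ have total size at most $m^2$, so extensions and summaries have size $O(m^3)$. A context built by Separate consists of at most one extension, a portion of the counterexample, and at most $m$ summaries, so it has size $O(m^4)$. Parsing takes polynomial time by (1). Each round is therefore polynomial in $m$ and $r$, and it remains to count the rounds.

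### 5.2 Arbitrary grammars

Let $w(G)$ be the least positive integer such that, for every plain nonterminal $A$, at most $w(G)$ rigid classes meet $\mathcal L(A)$. Then $w(G)\le\max(1,\kappa(L))$ and $\kappa(L)\le|N\setminus N_c|\cdot w(G)$.

The summaries of closed nodes grow as $E$ grows. Nodes that were once told apart may thus be merged again, and productions may disappear. For this reason, we measure progress in terms of $G$ as well as the hypothesis.

**Theorem 12.** *Let $G$ be any OPDG for $L$, and let $M=|G|\cdot w(G)^{r+1}$. Algorithm 2 returns an OPDG for $L$ after at most $(M+1)^2$ equivalence queries. For fixed $r$, it thus runs in time polynomial in $|G|$, $\kappa(L)$, and the size of the largest counterexample.*

*Proof.* Write $w=w(G)$. An *entry* consists of a production $A\to\psi(B_1,\dots,B_k)$ of $G$ with $A$ plain, together with a rigid class $K_i$ meeting $\mathcal L(B_i)$ for every plain $B_i$. There are at most $|P|w^r$ entries. The *value* of an entry is the class of $\psi(t_1,\dots,t_k)$, where

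- $t_i\in K_i\cap\mathcal L(B_i)$ if $B_i$ is plain, and
- $t_i=\langle\mathcal L(B_i)\cap E\rangle$ if $B_i$ is clonable.

The value is defined once the latter intersections are all nonempty. It always meets $\mathcal L(A)$, and by (2) it can only increase with respect to $\le$ as $E$ grows.

We distinguish three events.

- **(a)** The partition of $N_c$ according to the sets $\mathcal L(A)\cap E$ is properly refined.
- **(b)** The value of an entry changes from one rigid class to another.
- **(c)** A context is added to $C$.

Event (a) occurs in at most $|N_c|$ rounds. An entry never returns to an earlier value and has at most $w$ rigid values, so (b) occurs in at most $|P|w^{r+1}$ rounds. By Lemmas 10 and 11, every new context separates two rigid classes of equal rank that $C$ did not separate. So (c) occurs in at most $\kappa(L)\le|N\setminus N_c|w$ rounds. Altogether, at most $M$ rounds contain an event. We call the others *quiet*.

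Consider a round without (a) and (b). We claim that its call to Saturate does not change which of the old nodes have equal labels. Fix runs on the new extensions. They restrict to the old extensions, so Lemmas 9 and 10 apply before and after the call with the same nonterminals $A_v$.

For open nodes, the claim follows from $X_v=\mathcal L(A_v)\cap E$ and the absence of (a). For closed nodes, we show bottom-up that the class of $s(v)$ is unchanged. Let the edge of $v$ be $v\to\psi(v_1,\dots,v_k)$. By induction, each closed $v_i$ has the same rigid class $K_i=[s(v_i)]$ before and after. These classes and the production $A_v\to\psi(A_{v_1},\dots,A_{v_k})$ form an entry. Its old and new values are the old and new classes of $s(v)$. Both are rigid by Lemma 10, so they are equal in the absence of (b). This proves the claim.

In such a round, the old samples thus yield the previous hypothesis again, up to renaming. A negative counterexample would still be generated, and would cause (c). Every quiet round therefore has a positive counterexample. The new hypothesis contains the old one and generates a further graph, so it has an additional production or initial nonterminal.

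Finally, fix runs at any given time. A production of the hypothesis is determined by the production of $G$ used at the contributing edge, and by the classes of the summaries at the at most $r+1$ closed nodes involved. There are hence at most $|P|w^{r+1}$ productions, and similarly at most $|I|w$ initial nonterminals. It follows that at most $M$ quiet rounds occur in succession.

The number of rounds is thus at most $M+(M+1)M$, and one more equivalence query ends the computation. ∎

For fixed $r$, the grammar constructed in Theorem 6 has size polynomial in the number of live classes and the number of operators that occur in $L$. Theorem 12 is therefore always polynomial in the size of a deterministic device for $L$. By Example 8, it can be exponentially smaller.

If a plain nonterminal shares no graph with any other nonterminal, then all its graphs are equivalent by Observation 5. This gives a bound that is independent of $r$. It covers all unambiguous OPDGs, and allows any amount of ambiguity among the clonable nonterminals.

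**Corollary 13.** *If no plain nonterminal of $G$ shares a graph with another nonterminal, then Algorithm 2 runs in polynomial time and asks at most $(|G|+1)^2$ equivalence queries.*

We do not remove the exponent $r$ in general, and doing so would mean learning arbitrary DNF formulas. A formula over $r$ variables can be written as a grammar without clone rules, using a terminal of rank $r$, one production per conjunction, and nonterminals for "0", "1", and "either". Its language has at most three live classes.

### 5.3 One plain nonterminal of each rank

We call an OPDG *almost clonable* if it has at most one plain nonterminal of each rank. For these grammars, no assumption on $\kappa(L)$ is needed.

**Theorem 14.** *Let $G$ be an almost clonable OPDG for $L$. Algorithm 2 runs in polynomial time and asks at most $|G|+1$ equivalence queries. Among the almost clonable OPDGs for $L$, its output simultaneously minimises the numbers of nonterminals, initial nonterminals, and productions. It is the only one of minimal size, up to renaming. If $\kappa(L)=0$, then it is minimal and unique in this sense among all OPDGs for $L$.*

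*Proof.* Suppose that $C=\emptyset$ and that the data are saturated, and fix runs of $G$ on the extensions. Let $\pi(A)=\mathcal L(A)\cap E$ for clonable $A$, and $\pi(A)=(\mathrm{rank}(A),\emptyset)$ for plain $A$. By Lemma 9, $\lambda(v)=\pi(A_v)$. The hypothesis $H$ is therefore the image under $\pi$ of the subgrammar of $G$ that the runs use on the samples. In particular, $H$ has no more nonterminals, initial nonterminals, or productions than $G$.

Next, we show that for every graph $x$ whose parts are in $E$, and every inner node $v$ of a sample,

$$x\in\mathcal L_H(\lambda(v))\quad\text{implies}\quad x\in\mathcal L_G(A_v).\tag{5}$$

The proof is by induction on the size of $x$. If $x$ is not prime, then $v$ is open and $A_v$ is clonable, and we apply the induction hypothesis to the branches.

Let $x=\psi(x_1,\dots,x_k)$. Its first production comes from an edge $u\to\psi(u_1,\dots,u_k)$ with $\lambda(u)=\lambda(v)$. By induction, $x_i\in\mathcal L_G(A_{u_i})$, and so $x\in\mathcal L_G(A_u)$. If $u$ and $v$ are open, then

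$$x\in\mathcal L_G(A_u)\cap E=X_u=X_v\subseteq\mathcal L_G(A_v).$$

If they are closed, then $A_u$ and $A_v$ are plain and of equal rank, so $A_u=A_v$. This proves (5).

By (5), a negative counterexample is no longer generated once its parts are in $E$ and the data are saturated. Hence Separate is never called, and $C$ remains empty.

We now show that $|H|$ grows in every round. The old set $X_v$ is the intersection of the new one with the old $E$. So the partition of the old nodes by label can only become finer, and none of the three counts that make up $|H|$ decreases. If the partition becomes properly finer, the number of nonterminals grows. If not, the new hypothesis contains the old one up to renaming, and the containment is proper because they disagree on the counterexample. As $|H|\le|G|$, there are at most $|G|$ rounds.

The output $H$ is almost clonable, since $C=\emptyset$. The computation does not depend on the choice of $G$, so the first paragraph applies to every almost clonable grammar for $L$. This proves minimality. If $|G|=|H|$, then the subgrammar used is all of $G$ and $\pi$ is injective, so $G$ and $H$ differ only by renaming.

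Finally, if $\kappa(L)=0$, then Lemma 10 shows that there are no closed nodes. The assumption on $G$ is then never used. ∎

Grammars without plain nonterminals can be compared by simulation, in the manner of transition systems. Almost clonable grammars admit no such polynomial-time test.

**Observation 15.** *Language equivalence is EXPTIME-hard for OPDGs with at most one plain nonterminal.*

*Proof.* Universality of nondeterministic tree automata is EXPTIME-complete [11]. View such an automaton as an OPDG, and give every nonterminal a clone rule. This adds no ranked trees to its language. Now add a plain initial nonterminal that generates all ranked trees. The language stays the same if and only if the automaton is universal. ∎

Outside the normal form, a right-hand side may be composed of several operators. We call such productions *composite*, and count each of their operators towards the size of the grammar. Normalisation introduces plain nonterminals, so Theorem 14 does not apply directly, but its proof does.

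**Proposition 16.** *OPDGs with composite productions and no plain nonterminals are MAT learnable in polynomial time.*

*Proof.* Cutting the right-hand sides into single operators gives a normal-form grammar $G$ of linear size, in which each plain nonterminal has exactly one production. Change the label of a closed node with edge $v\to\psi(v_1,\dots,v_k)$ to $\lambda(v)=(\psi,\lambda(v_1),\dots,\lambda(v_k))$.

By induction, $\lambda(v)$ is still determined by $A_v$, and the partition by labels can still only become finer. Closed nodes with equal labels now contribute the same production, so in the closed case of (5) we may take $u=v$. The rounds are counted as in Theorem 14. ∎

## 6 The limits of learnability

We finally show that Theorem 14 and Proposition 16 cannot be extended by a single plain nonterminal.

A class of Boolean functions is *polynomially predictable with membership queries* if an algorithm can do the following. It is given a bound on the size of the target, membership queries, and labelled examples from an arbitrary distribution. In time polynomial in the size bound, the number of variables, and $1/\varepsilon$, it must predict the label of a fresh example with error at most $\varepsilon$.

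Angluin and Kharitonov [4] proved that Boolean formulas are not polynomially predictable with membership queries if any one of the following is intractable: testing quadratic residuosity modulo a composite, inverting RSA, and factoring Blum integers.

Our reduction uses two devices from [4, 16]. The input is repeated many times, and nondeterminism is used to accept all inconsistent repetitions, which makes queries about them useless. In addition, we must ensure that cloning reveals nothing. We do so by making the clonable part of the grammar independent of the formula.

**Theorem 17.** *Let $\Sigma$ consist of $f$, $a$, and $z$, of ranks 2, 1, and 0. Consider the OPDGs over $\Sigma$ that have only nonterminals of rank 0, of which exactly two are plain, and in which these two generate disjoint languages. Under any of the above assumptions, this class is not MAT learnable in polynomial time, even with arbitrary hypotheses that can be evaluated in polynomial time.*

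*Proof.* Let $\varphi$ be a formula of size at most $\ell$ over $x_0,\dots,x_{n-1}$. By adding unused variables, we may assume that $n$ is a power of two.

*A uniform shape.* By Spira's theorem [19], $\varphi$ has an equivalent formula of depth $O(\log\ell)$. We write it as a complete binary tree of NAND gates, with literals and constants at the leaves and a depth that depends only on $\ell$.

Replace each leaf by a complete NAND tree with $n$ leaves, of which leaf $i$ applies a unary Boolean function to $x_i$. Such a tree can compute either constant. It can also compute any literal: make the subtrees next to the path to the relevant leaf constantly 1, and choose the sign at that leaf.

Thus $\varphi$ is computed by a complete NAND tree of some depth $d$, with $m=2^d$ leaves. Leaf $j\in\{0,\dots,m-1\}$ computes $\theta_j(x_{j\bmod n})$ for some $\theta_j\colon\{0,1\}\to\{0,1\}$. The number $m$ is polynomial in $\ell$ and $n$, and only the functions $\theta_j$ depend on $\varphi$.

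*Skeletons.* Take clonable nonterminals $B_0,\dots,B_{2m-1}$, with productions $B_0\to z$ and $B_t\to a(B_{t-1})$. Their languages are pairwise disjoint.

A *skeleton* is a binary tree whose leaves carry numbers $t<2m$. A graph *realises* a skeleton if it is obtained by reading the inner vertices as $f$, and replacing each leaf $t$ by $a(y)$ for some $y\in\mathcal L(B_t)$. A graph realises at most one skeleton, which can be found in polynomial time.

The skeleton *of an assignment* $x$ is complete of depth $d$, and its leaf $j$ carries $2j+x_{j\bmod n}$. Skeletons of this kind are *valid*.

*The plain nonterminals.* These are $V_0$ and $V_1$, of which $V_1$ is initial. For $b,b'\in\{0,1\}$ and $j<m$, they have the productions

$$V_{\mathrm{NAND}(b,b')}\to f(V_b,V_{b'}),\qquad V_{\theta_j(b)}\to a(B_{2j+b}).$$

By induction, $\mathcal L(V_0)$ and $\mathcal L(V_1)$ partition the set of graphs that realise a skeleton. A graph that realises the skeleton of $x$ lies in $\mathcal L(V_{\varphi(x)})$.

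*The mask.* A skeleton is invalid exactly when it has one of the following defects.

1. A position of depth less than $d$ is a leaf.
2. Position $j$ at depth $d$ exists, and is not a leaf carrying $2j$ or $2j+1$.
3. Positions $j$ and $j'$ at depth $d$, with $j\equiv j'\pmod n$, carry $2j$ and $2j'+1$.

There are polynomially many possible defects, and each prescribes the symbols at one or two positions. Each can be recognised by a top-down tree automaton that has $O(d)$ states for the paths to these positions, and one state that accepts everything. Their union is a nondeterministic automaton of polynomial size for the invalid skeletons.

Turn the states of this automaton into clonable nonterminals, and each leaf rule $q\to t$ into $q\to a(B_t)$. Call the resulting grammar $G_{\mathrm{mask}}$. It does not depend on $\varphi$. When it derives a graph that realises a skeleton, only the $B_t$ can be cloned. Hence it generates such a graph exactly when the skeleton is invalid.

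*The reduction.* Let $G_\varphi$ consist of $G_{\mathrm{mask}}$ together with $V_0$ and $V_1$. It belongs to the class in the statement and has polynomial size. A membership query for a graph $g$ can be answered as follows.

- If $g$ realises the skeleton of an assignment $x$, the answer is $\varphi(x)$, which takes one membership query to $\varphi$.
- If $g$ realises an invalid skeleton, the answer is yes.
- If $g$ realises no skeleton, the answer is whether $G_{\mathrm{mask}}$ generates $g$.

Let $g_x$ be the graph that realises the skeleton of $x$ without any cloning. It has polynomial size, and $g_x\in\mathcal L(G_\varphi)$ if and only if $\varphi(x)=1$.

Suppose that we had a polynomial-time MAT learner. We run it on $G_\varphi$ and simulate its equivalence queries in the standard way [1, 3]. Each hypothesis is tested on $g_x$ for polynomially many random examples $x$, and a misclassified graph is returned as a counterexample. Within polynomially many rounds, some hypothesis passes its test. With sufficiently large tests, that hypothesis predicts $\varphi$ with error at most $\varepsilon$. This contradicts [4]. ∎

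The theorem also shows that the dependence on $\kappa(L)$ in Theorem 12 cannot be dropped, and that it is not enough in Corollary 13 for the plain nonterminals to be disjoint from each other.

With composite productions, a truth value can be encoded by the position of a nonterminal instead of its name.

**Proposition 18.** *Under the same assumptions, OPDGs with composite productions and one plain nonterminal are not MAT learnable in polynomial time.*

*Proof.* Add a terminal $o$ of rank 1, and replace $V_0$ and $V_1$ by a single plain initial nonterminal $V$. In each right-hand side, write $V$ for $V_1$ and $o(V)$ for $V_0$. If the result is $t$, the new production is $V\to o(t)$ when the old left-hand side was $V_1$, and $V\to t$ when it was $V_0$.

For a graph $g$ that realises a skeleton, let $\tilde g$ be obtained by inserting $o$ above every vertex of the skeleton except the root. By induction, $V$ generates $o(\tilde g)$ if and only if $g\in\mathcal L(V_1)$, and it generates $\tilde g$ if and only if $g\in\mathcal L(V_0)$.

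Now let skeletons also have unary vertices $o$, and let the valid ones be those realised by the graphs $o(\tilde g_x)$. Every graph generated by $V$ realises a skeleton. All valid skeletons have the same shape, so invalidity is again witnessed by the symbols at one or two of polynomially many positions. The mask and the reduction are then as in Theorem 17. ∎
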